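# STAR-SHAPED SOLUTION SETS OF SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS AND SHARP BOUNDS ON THE NUMBER OF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Huang and Wong proved that the solution set of a set-valued symmetric vector equilibrium problem is connected under concavity, convexity and quasiconvexity conditions, and path-connected under an extra monotonicity condition. We show that the solution sets in $R^n$ permitted by their connectedness theorem are exactly the compact star-shaped sets, if a player may have a single strategy. We then determine how many criteria are needed for $n\ge2$. A total of $n+2$ always suffices, and is necessary for an open dense set of star bodies. For semialgebraic sets of dimension at most $d$, where $1\le d<n$, the sharp total is $\min\{n,2d\}+1$. If the joint strategy space is $R^n$, a typical star body occurs only when one player has a single strategy and the other has at least $n+1$ criteria.

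## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequality of Giannessi [12]. Their symmetric form, studied by Fu [11], describes two players, each of whom judges a deviation by several criteria. Existence results under proper quasiconvexity, including results for strong solutions, can be found in [2, 13].

The connectedness of solution sets has been investigated by Lee et al. [17], Gong [14], and Chen, Gong and Yuan [7]. Zhong, Huang and Wong [20] treated the set-valued symmetric problem. Their Theorem 3.1 gives a nonempty, compact and connected solution set, and their Theorem 4.1 gives path-connectedness under a further monotonicity assumption $(\Sigma)$.

Later, Zhong, Wang and Fan [21] obtained connectedness and path-connectedness for vector variational inequalities on unbounded sets. Farajzadeh [10] studied existence and convexity of the solution set of the symmetric problem without monotonicity or boundedness. For optimization problems, recent results on contractibility and connectedness are due to Chen and Han [8] and Hieu [15], and the reduction of the number of linear objectives is studied in [18]. We know of no earlier work that identifies the sets occurring in [20], or the number of criteria needed to produce them.

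This paper answers both questions in finite dimensions. Section 3 shows that the hypotheses of [20, Theorem 3.1] force the solution set to be star-shaped, and that $(\Sigma)$ reduces it to a point. Section 4 shows that this conclusion cannot be improved: every compact star-shaped subset of $R^n$ occurs, for any ordering cone of dimension $n+1$ and a passive second player with one criterion. Section 5 contains the main results. They show that this count and its semialgebraic refinement are optimal for $n\ge2$, and that a typical star body in the joint strategy space cannot be obtained by sharing the criteria between the players.

The lower bounds rest on pairs of solutions whose connecting segment leaves the solution set. Such pairs are a familiar obstruction to covering a set by finitely many convex sets [19]. We use them for continuous families of convex sets, together with the theorems of Hopf and of van Kampen and Flores.

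## 2. PRELIMINARIES

Let $X,E,Y,Z$ be real locally convex Hausdorff spaces, with $Y$ and $Z$ nonzero. Let $A\subset X$ and $B\subset E$ be nonempty, closed and convex. An *ordering cone* is a closed convex pointed cone with nonempty interior. Fix ordering cones $C\subset Y$ and $P\subset Z$, and mappings $F:A\times B\times A\to2^Y$ and $G:A\times B\times B\to2^Z$ with nonempty values. Writing $z=(x,y)$, put
$$S_F=\{z\in A\times B:F(z,A)\cap(-\operatorname{int}C)=\emptyset\},\qquad K_F=\{z\in A\times B:F(z,A)\subset C\}.$$
Define $S_G$ and $K_G$ in the same way from $G(z,B)$ and $P$. The solution set of the symmetric vector equilibrium problem is
$$S(F,G)=S_F\cap S_G.$$
The numbers of criteria of the two players are $\dim Y$ and $\dim Z$. The second player is *passive* if $E=\{0\}$, $Z=R$, $P=R_+$ and $G\equiv\{0\}$. In that case we omit $y$.

**Definition 2.1.** Let $\Phi$ map a convex set into $2^Y$, and write $w_t=tw_1+(1-t)w_2$. The following conditions are required for all $w_1,w_2$ and $0<t<1$. The mapping $\Phi$ is

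(i) *$C$-convex* if $t\Phi(w_1)+(1-t)\Phi(w_2)\subset\Phi(w_t)+C$;

(ii) *$C$-concave* if $\Phi(w_t)\subset t\Phi(w_1)+(1-t)\Phi(w_2)+C$;

(iii) *$C$-quasiconvex* if $\Phi(w_1)\subset\Phi(w_t)+C$ or $\Phi(w_2)\subset\Phi(w_t)+C$.

**Definition 2.2.** The problem is *admissible* if the following hold for all $z=(x,y)\in A\times B$, $u\in A$ and $v\in B$.

- **(H1)** $F(z,x)\subset C$ and $G(z,y)\subset P$.
- **(H2)** $F(\cdot,u)$ is $C$-concave, $G(\cdot,v)$ is $P$-concave, and both are lower semicontinuous.
- **(H3)** $F(z,\cdot)$ is $C$-convex and $G(z,\cdot)$ is $P$-convex.
- **(H4)** $F(z,\cdot)$ is $C$-quasiconvex and $G(z,\cdot)$ is $P$-quasiconvex.
- **(H5)** For some fixed nonempty compact convex sets $D_1\subset A$ and $D_2\subset B$, if $z\notin D_1\times D_2$, then $F(z,D_1)$ meets $-\operatorname{int}C$ or $G(z,D_2)$ meets $-\operatorname{int}P$.
- **(H6)** $F$ and $G$ have bounded ranges.

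**Remark 2.1.** These are the hypotheses of [20, Theorem 3.1], with evident misprints corrected. Assumption $(\Sigma)$ of [20] says that, for distinct $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$, either $F(z_1,x_2)\cup F(z_2,x_1)$ meets $-\operatorname{int}C$, or $G(z_1,y_2)\cup G(z_2,y_1)$ meets $-\operatorname{int}P$.

A set $T$ is *star-shaped* about $k\in T$ if $[k,z]\subset T$ for all $z\in T$. In particular, star-shaped sets are nonempty. We write $|\cdot|$ for the Euclidean norm and $\operatorname{cone}T=R_+T$.

Let $\mathcal U_n$ be the Baire space of positive continuous functions on the unit sphere $\mathbb S^{n-1}$, with the uniform metric. We extend each $\rho\in\mathcal U_n$ to $R^n$ by positive homogeneity of degree one, and call $T_\rho=\{\rho\le1\}$ a *star body*.

**Definition 2.3.** A problem *represents* $T\subset R^n$ if $T=j^{-1}(S(F,G))$ for some affine map $j$ from the affine hull of $T$ into $X\times E$. We denote by $c(T)$ the least value of $\dim Y+\dim Z$ among admissible problems representing $T$.

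Thus a lower bound for $c(T)$ applies whenever the solution set, or an affine section of it, is an affine copy of $T$.

**Lemma 2.1** ([9]; see [20, Lemma 2.2]). *Let $M_1:A\times B\to2^A$ and $M_2:A\times B\to2^B$ have convex values and open fibres, with $x\notin M_1(x,y)$ and $y\notin M_2(x,y)$ for all $(x,y)$. Suppose there are nonempty compact convex sets $D_1\subset A$ and $D_2\subset B$ such that each $z\notin D_1\times D_2$ satisfies $M_i(z)\cap D_i\ne\emptyset$ for some $i$. Then $M_1(z)=M_2(z)=\emptyset$ for some $z$.*

Fix $e\in\operatorname{int}C$, and let $\Lambda_C$ be the set of $f$ in the dual cone $C^*$ with $f(e)=1$. If $Y$ is finite dimensional, this is a compact convex set of dimension $\dim Y-1$. Define $\Lambda_P$ similarly, and put
$$S(f,g)=\{z\in A\times B:f\ge0\text{ on }F(z,A),\ g\ge0\text{ on }G(z,B)\}.$$

**Lemma 2.2** ([20, Lemmas 2.1 and 2.4, and the proof of Theorem 3.1]). *Under (H2) and (H3), the sets $S(f,g)$ with $(f,g)\in\Lambda_C\times\Lambda_P$ are convex, and their union is $S(F,G)$.*

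For $q\ge2$, let $\Gamma_q$ be the union of the faces of a $q$-simplex that have at most $\lceil q/2\rceil$ vertices.

**Lemma 2.3.** (i) *For $n\ge2$, every continuous map $\mathbb S^{n-1}\to R^{n-1}$ identifies two orthogonal vectors.*

(ii) *Every continuous map $\Gamma_q\to R^{q-2}$ identifies two points in disjoint faces.*

*Proof.* Part (i) is Hopf's theorem [16] for geodesics of length $\pi/2$; see also [1, Theorem 1.2].

For even $q$, part (ii) is the van Kampen–Flores theorem. The argument of [4] covers all $q$, as follows. Extend the map continuously to the simplex, and append the distance to $\Gamma_q$ as a coordinate. By the topological Radon theorem [3], the resulting map into $R^{q-1}$ identifies two points in disjoint faces. One of these faces has at most $\lceil q/2\rceil$ vertices. Hence both points have distance zero from $\Gamma_q$. ∎

**Lemma 2.4.** *Suppose that a problem satisfying (H2) and (H3) represents $T$, and that $\dim Y+\dim Z\le r+2$ for an integer $r\ge0$. Let $\Omega$ be a compact metric space, and let $\mathcal R\subset\Omega\times\Omega$ be a closed set such that every continuous map $\Omega\to R^r$ identifies some pair in $\mathcal R$. Then, for every continuous $\tau:\Omega\to T$, there is $(a,b)\in\mathcal R$ with $[\tau(a),\tau(b)]\subset T$.*

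*Proof.* Regard $\Lambda_C\times\Lambda_P$ as a compact convex subset of $R^r$, and define
$$\Theta(a)=\{(f,g)\in\Lambda_C\times\Lambda_P:j\tau(a)\in S(f,g)\}.$$
These sets are convex, and they are nonempty by Lemma 2.2.

The graph of $\Theta$ is closed. Indeed, let $a_i\to a$ and $\Theta(a_i)\ni(f_i,g_i)\to(f,g)$. By lower semicontinuity, each $w\in F(j\tau(a),u)$ is a limit of points $w_i\in F(j\tau(a_i),u)$. Therefore $f(w)=\lim f_i(w_i)\ge0$. The same argument applies to $g$.

By Cellina's approximation theorem [6], there are continuous maps $\theta_i:\Omega\to R^r$ whose graphs lie within $1/i$ of the graph of $\Theta$. Choose $(a_i,b_i)\in\mathcal R$ with $\theta_i(a_i)=\theta_i(b_i)$. Passing to a subsequence, we obtain $(a,b)\in\mathcal R$ with $\Theta(a)\cap\Theta(b)\neq\emptyset$. Thus $j\tau(a)$ and $j\tau(b)$ lie in one convex set $S(f,g)\subset S(F,G)$, which proves the claim. ∎

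**Lemma 2.5.** *Let $T\subset R^n$ be compact and star-shaped about $0$. Let $L:R^n\to R^p$, $p\ge1$, be linear and injective on $\operatorname{cone}T$. There is a convex function $\varphi:R^n\to R$ such that*
$$|Lx|\le\varphi(x)\le|Lx|+|x|,\qquad\varphi(x)=|Lx|\iff x\in T.$$

*Proof.* Let $\varphi$ be the supremum of all functions
$$\ell(w)=\langle\theta,Lw\rangle+\langle v,w\rangle-b,\qquad|\theta|\le1,\quad|v|\le1,\quad b\ge0,$$
that satisfy $\ell(w)\le|Lw|$ on $T$. Convexity, the two inequalities and equality on $T$ follow at once.

Let $x\notin T$, and choose a unit vector $\theta$ with $Lx\in R_+\theta$. By injectivity, $T_\theta=\{w\in T:Lw\in R_+\theta\}$ is a segment starting at $0$, possibly degenerate. Choose a unit vector $v$ and $b>0$ such that
$$\langle v,w\rangle<b<\langle v,x\rangle\qquad(w\in T_\theta).$$
The function $|Lw|-\langle\theta,Lw\rangle$ is nonnegative, and it is positive on the compact set $\{w\in T:\langle v,w\rangle\ge b\}$. For small $\delta>0$, the function
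$$\ell(w)=\langle\theta,Lw\rangle+\delta(\langle v,w\rangle-b)$$
therefore belongs to our family. It satisfies $\ell(x)>|Lx|$. ∎

Distances on the sphere are angular, and an *arc* is a nondegenerate closed arc of a great circle.

**Lemma 2.6.** *Let $n\ge2$ and $0<\eta<1$. There are a continuous function $\chi:\mathbb S^{n-1}\to[0,1]$ and a homeomorphism $H$ of $\mathbb S^{n-1}$ such that*

(i) *$\chi$ takes both values $0$ and $1$ on every arc of length $\eta$;*

(ii) *$H$ moves each point by less than $\eta$;*

(iii) *if $a\perp b$, then $\chi(Ha)=0$ or $\chi(Hb)=0$.*

*Proof.* Take $0<\varepsilon<\eta/(3n)$ and a finite set $N\subset\mathbb S^{n-1}$ from which every point of the sphere has distance less than $\varepsilon$. After a small perturbation, we may assume that no two points of $N$ are orthogonal, and that any $n-1$ disjoint pairs in $N$ have linearly independent differences. This is possible because each requirement fails only on a proper analytic subset of a product of spheres.

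The Voronoi cell of $\nu\in N$ is spherically convex, contains $\nu$ in its interior, and lies within $\varepsilon$ of $\nu$. Let $W$ be the union of the boundaries of the cells. An arc of length $\eta$ meets $W$, since it does not fit in one cell.

We claim that no such arc is contained in $W$. Otherwise, choose subarcs $I_1,\dots,I_{n-1}$ at mutual distances greater than $2\varepsilon$. Each point of $W$ has at least two nearest points in $N$. Hence infinitely many points of $I_i$ have the same two nearest points $\nu_i,\nu_i'$, and $\nu_i-\nu_i'$ is orthogonal to the plane of the arc. The pairs are disjoint, so we obtain $n-1$ independent vectors orthogonal to a plane in $R^n$. This is impossible.

The family of arcs of length $\eta$ is compact. Thus there is $\kappa>0$ such that each of them contains a point at distance at least $2\kappa$ from $W$. Choose $\chi$ equal to $0$ where the distance to $W$ is at most $\kappa$, and to $1$ where it is at least $2\kappa$. This gives (i).

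Parametrize the cell of $\nu$ by pairs $(w,t)$, where $w$ is a boundary point and $t\in[0,1]$ is the fraction of the geodesic travelled from $\nu$ to $w$. The formula $H^{-1}(w,t)=(w,t^k)$ defines a homeomorphism of the sphere that fixes $W$ and preserves each cell. This gives (ii). The support of $\chi$ avoids $W$, so for large $k$ its image under $H^{-1}$ is so close to $N$ that it contains no orthogonal pair. This gives (iii). ∎

## 3. STAR-SHAPEDNESS OF THE SOLUTION SET

We first show that connectedness can be strengthened without any monotonicity.

**Theorem 3.1.** *Suppose that (H1), (H2), (H4) and (H5) hold. Then*

(i) *$S_F$ is closed and star-shaped about every point of $K_F$, and likewise for $G$;*

(ii) *$K_F\cap K_G\ne\emptyset$, so $S(F,G)$ is compact and star-shaped;*

(iii) *if $(\Sigma)$ also holds, then $S(F,G)$ is a single point.*

*Proof.* (i) Closedness follows from lower semicontinuity, because $-\operatorname{int}C$ is open. For $k\in K_F$, $z\in S_F$, $u\in A$ and $0<t<1$, concavity gives
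$$F(tz+(1-t)k,u)\subset tF(z,u)+C.$$
The right side misses $-\operatorname{int}C$. Since $K_F\subset S_F$, we obtain $[k,z]\subset S_F$.

(ii) Put
$$M_1(z)=\{u\in A:F(z,u)\not\subset C\},\qquad M_2(z)=\{v\in B:G(z,v)\not\subset P\}.$$
If $F(z,u)\subset C$ at an interior point $u$ of a segment, then (H4) gives the same inclusion at an endpoint. Hence $M_1(z)$ is convex. The fibres of $M_1$ are open by lower semicontinuity, and $x\notin M_1(x,y)$ by (H1). The same holds for $M_2$, and (H5) supplies the last hypothesis of Lemma 2.1. That lemma gives a point of $K_F\cap K_G$. Finally, $S(F,G)$ is a closed subset of $D_1\times D_2$.

(iii) By Remark 2.1, two distinct points cannot both be solutions. ∎

**Remark 3.1.** The solution set is therefore contractible. In particular, the conclusion of [20, Theorem 4.1] holds without $(\Sigma)$, (H3) or (H6). The existence argument in (ii) is the standard one for strong solutions; compare [2, 13] and [20, Lemma 2.3].

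**Example 3.1.** Let the second player be passive, and take $A=[-1,1]^2$, $C=R^2_+$ and $F(x,u)=(|u|-|x_1|,\,|u|-|x_2|)$. This problem is admissible, and its solution set is the cross $\{x\in A:x_1x_2=0\}$. Thus (H1)–(H6) do not imply convexity.

## 4. REALIZATION OF STAR-SHAPED SETS

We now prove the converse of Theorem 3.1(ii), with a prescribed ordering cone.

**Theorem 4.1.** *Let $T\subset R^n$ be compact and star-shaped, and let $C$ be any ordering cone in $Y=R^m$. Suppose that either*

(a) *$m\ge n+1$; or*

(b) *$T$ is semialgebraic of dimension at most $d$, where $1\le d<n$, and $m\ge\min\{n,2d\}$.*

*Then $T$ is the solution set of an admissible problem with $X=R^n$, ordering cone $C$, and a passive second player.*

*Proof.* We may assume that $T$ is star-shaped about $0$.

*Step 1.* We construct a function
$$h(x,\lambda)=\alpha(x)|\lambda|^2-2\langle\lambda,\beta x\rangle+\gamma(x),\qquad x\in R^n,\quad\lambda\in R^{m-1},$$
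where $\beta$ is linear and $\alpha,\gamma$ are nonnegative convex functions bounded by a multiple of $|x|$. For some $r_0>0$ it will satisfy
$$\begin{cases}h(x,\lambda)>0\text{ for all }\lambda,&\text{if }x\notin T,\\ h(x,\lambda)=0\text{ for some }\lambda\text{ with }|\lambda|\le r_0,&\text{if }x\in T.\end{cases}\tag{4.1}$$
The values of $\beta$ are padded with zero coordinates when necessary.

In case (a), apply Lemma 2.5 with $L$ the identity. Take $\alpha=\gamma=\varphi$, $\beta=L$ and $r_0=1$.

In case (b), put $p=\min\{n,2d\}$. We first find a linear map $L:R^n\to R^p$ that is injective on $\operatorname{cone}T$. For $p=n$, take the identity. For $p=2d$, use Whitney's dimension count, with semialgebraic dimension as in [5]. The set $\operatorname{cone}T$ is a countable union of dilates of $T$, so it has dimension at most $d$. Hence
$$D=(\operatorname{cone}T-\operatorname{cone}T)\cap\mathbb S^{n-1}$$
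has dimension at most $p-1$. The pairs $(w,L)$ with $w\in D$ and $Lw=0$ form a set of dimension at most $p-1+p(n-1)<pn$. Some $L$ therefore has no zero on $D$, as required.

Since $d<p$, the cone $L(\operatorname{cone}T)$ is not dense in $R^p$. After an orthogonal change of coordinates, its closure omits the last basis vector. Write $L=(L',L_p)$, where $L_p$ is the last coordinate. Then $L_px\le(1-\delta)|Lx|$ on $T$ for some $\delta>0$. With $\varphi$ from Lemma 2.5, take
$$\alpha=\varphi-L_p,\qquad\gamma=\varphi+L_p,\qquad\beta=L',\qquad r_0=1/\delta.$$
This use of stereographic projection saves one criterion.

In both cases,
$$\alpha(x)\gamma(x)-|\beta x|^2=\varphi(x)^2-|Lx|^2.$$
For $x\notin T$ this number is positive, so $h(x,\cdot)>0$. For $x\in T\setminus\{0\}$ it is zero and $\alpha(x)>0$. Then $h(x,\cdot)$ vanishes at $\beta x/\alpha(x)$, whose norm is at most $r_0$. Also $h(0,\cdot)=0$. This proves (4.1).

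*Step 2.* Choose coordinates $Y=R\times R^{m-1}$ in which $e=(1,0)$. Then $\Lambda_C$ consists of the functionals
$$f_\lambda(t,w)=t+\langle\lambda,w\rangle,\qquad\lambda\in\Lambda,$$
for a compact convex set $\Lambda\subset R^{m-1}$. We take the first coordinate functional in the relative interior of $\Lambda_C$, and scale the others so that $\Lambda$ contains $\{|\lambda|\le r_0\}$. Put
$$Q(x)=(-\gamma(x),2\beta x)+\alpha(x)\operatorname{conv}\{(|\mu|^2,-2\mu):\mu\in\Lambda\}.$$
This set is compact and convex. At its point corresponding to $\mu$, the value of $f_\lambda$ is $-h(x,\lambda)+\alpha(x)|\mu-\lambda|^2$. Consequently,
$$\min f_\lambda(Q(x))=-h(x,\lambda)\qquad(\lambda\in\Lambda).\tag{4.2}$$
Define
$$A=\operatorname{conv}T,\qquad F(x,u)=M|u|e+Q(x),$$
where $M>0$ will be large.

*Step 3.* We check admissibility. The elements of $Q(x)$ have norm at most a constant times $|x|$. As $e\in\operatorname{int}C$, condition (H1) holds for large $M$. Convexity of $Q(x)$ and of the norm gives (H3). The inclusion in (H4) holds at the endpoint with the larger norm. Lower semicontinuity, (H5) and (H6) follow from continuity of $\alpha,\beta,\gamma$ and compactness of $A$.

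For concavity, let $w\in Q(tx_1+(1-t)x_2)$. Since $h(\cdot,\lambda)$ is convex, (4.2) gives
$$f_\lambda(w)\ge\min f_\lambda\big(tQ(x_1)+(1-t)Q(x_2)\big)\qquad(\lambda\in\Lambda).$$
By separation, $w$ belongs to the closed convex set $tQ(x_1)+(1-t)Q(x_2)+C$. Thus (H2) holds.

*Step 4.* If $x\in T$, then (4.1) and (4.2) give $\lambda\in\Lambda$ with $f_\lambda\ge0$ on $F(x,A)$. Hence $x$ is a solution. Conversely, if $x$ is a solution, then the convex set $Q(x)=F(x,0)$ misses $-\operatorname{int}C$. Separation and (4.2) give $h(x,\lambda)\le0$ for some $\lambda\in\Lambda$, so $x\in T$. ∎

**Remark 4.1.** (i) For the Lorentz cone $\{(t,w)\in R\times R^n:t\ge|w|\}$, single-valued data suffice. With $\varphi$ as in case (a), take $F(x,u)=(3|u|-\varphi(x),x)$.

(ii) A compact set $T$ that is star-shaped about $0$ in a Banach space is also the solution set of an admissible problem. Let $A$ be its closed convex hull, let $Y$ be the space of continuous functions on $T$ with the pointwise order, and put $F(x,u)(s)=\|u\|-\operatorname{dist}(x,[0,s])$.

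**Example 4.1.** Let $T_1\subset R^{n_1}$ and $T_2\subset R^{n_2}$ be compact and star-shaped. Applying the construction to each player separately gives an admissible problem with solution set $T_1\times T_2$, in which the players have $n_1+1$ and $n_2+1$ criteria.

## 5. LOWER BOUNDS ON THE NUMBER OF CRITERIA

Both counts in Theorem 4.1 are optimal, even when only (H2) and (H3) are retained and the strategy spaces are arbitrary.

**Theorem 5.1.** *Let $n\ge2$, and consider problems satisfying (H2) and (H3).*

(i) *There is an open dense set $\mathcal O\subset\mathcal U_n$ such that, for $\rho\in\mathcal O$, every problem representing $T_\rho$ has*
$$\dim Y+\dim Z\ge n+2.$$

(ii) *For $1\le d<n$, there is a compact star-shaped semialgebraic set $T\subset R^n$ of dimension at most $d$ such that every problem representing $T$ has*
$$\dim Y+\dim Z\ge\min\{n,2d\}+1.$$

*Proof.* (i) Let $\mathcal O$ consist of those $\rho$ for which there is a homeomorphism $H$ of the sphere such that, with $\tau(a)=Ha/\rho(Ha)$,
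$$\max_{[\tau(a),\tau(b)]}\rho>1\qquad\text{whenever }a\perp b.\tag{5.1}$$
The map $\tau$ takes values in $T_\rho$, but none of the segments in (5.1) lies in $T_\rho$. Lemmas 2.3(i) and 2.4, with $r=n-1$, therefore give the lower bound. Since the orthogonal pairs form a compact set, (5.1) survives small perturbations of $\rho$ with the same $H$. Hence $\mathcal O$ is open.

To prove density, fix $\rho_0\in\mathcal U_n$ and $\delta>0$. For $\eta<\pi/8$, take $\chi$ and $H$ from Lemma 2.6, and put $\rho=\rho_0+\delta\chi$ on the sphere.

Let $a\perp b$, and write $v=Ha$ and $v'=Hb$. The angle $\omega$ between $v$ and $v'$ lies in $[\pi/4,3\pi/4]$. We may assume that $\chi(v)=0$. The shorter arc from $v$ to $v'$ contains a point $w$ with $\chi(w)=1$, at distance $s\le\eta$ from $v$. We have
$$w=\frac{\sin(\omega-s)\,v+\sin(s)\,v'}{\sin\omega}.$$
Thus $w/\ell\in[\tau(a),\tau(b)]$, where
$$\ell=\frac{\sin(\omega-s)\rho(v)+\sin(s)\rho(v')}{\sin\omega}=\rho_0(v)+O(\eta).$$
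The implied constant depends only on $\rho_0$ and $\delta$. On the other hand, $\rho(w)=\rho_0(w)+\delta$. By uniform continuity of $\rho_0$, for small $\eta$ we obtain $\rho(w/\ell)>1$ for all orthogonal pairs at once. Hence $\rho\in\mathcal O$, and its distance from $\rho_0$ is at most $\delta$.

(ii) Put $q=\min\{n,2d\}\ge2$. Place $q$ vertices of $\Gamma_q$ at the basis vectors of $R^q$, and the remaining vertex at their barycentre. Since $\lceil q/2\rceil<q$, this realizes $\Gamma_q$ as a subcomplex of the stellar subdivision of the standard simplex in $R^q_+$. Define
$$\psi(x)=\sum_{i=1}^q\sqrt{x_i},\qquad T=\{x\in\operatorname{cone}\Gamma_q:\psi(x)\le1\}\subset R^q\subset R^n.$$
This set is compact, star-shaped and semialgebraic, and its dimension is $\lceil q/2\rceil\le d$.

The map $\tau(a)=a/\psi(a)^2$ is a continuous injection of $\Gamma_q$ into $T\cap\{\psi=1\}$. Since $\psi$ is strictly concave, the midpoint of $\tau(a)$ and $\tau(b)$ lies outside $T$ whenever $a\ne b$. Lemmas 2.3(ii) and 2.4, with $r=q-2$, exclude $\dim Y+\dim Z\le q$. ∎

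**Corollary 5.1.** *Let $n\ge2$ and $1\le d\le n$. The maximum of $c(T)$ over the compact star-shaped semialgebraic sets $T\subset R^n$ of dimension at most $d$ is*
$$\begin{cases}\min\{n,2d\}+1,&d<n,\\ n+2,&d=n.\end{cases}$$
*The maximum over all compact star-shaped subsets of $R^n$ is also $n+2$.*

*Proof.* Combine Theorems 4.1 and 5.1, counting one criterion for the passive player. For $d=n$, note that $\mathcal O$ contains the restriction of a polynomial to the sphere, and the corresponding star body is semialgebraic. ∎

Theorem 5.1 bounds only the total number of criteria. The next theorem shows how they must be distributed for a typical star body.

**Theorem 5.2.** *Let $n\ge2$. For every $\rho$ in a residual subset of $\mathcal U_n$, the following holds. If an admissible problem has $X\times E=R^n$ and $S(F,G)=T_\rho$, then either $B$ is a point and $\dim Y\ge n+1$, or $A$ is a point and $\dim Z\ge n+1$.*

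*Proof.* *Step 1.* For $i\ge1$, let $\mathcal B_i$ be the set of $\rho$ whose variation on some arc of length $1/i$ is at most $i$. It is closed, because the family of such arcs is compact and variation is lower semicontinuous.

It is also nowhere dense. Indeed, let $\rho_0$ be Lipschitz, let $\delta>0$, and take $\chi$ from Lemma 2.6. On every arc of length $1/i$, the variation of $\rho_0+\delta\chi$ is at least $\delta\lfloor1/(i\eta)\rfloor-\operatorname{Lip}(\rho_0)$. This exceeds $i$ for small $\eta$.

Fix $\rho$ in the residual set $\mathcal O\setminus\bigcup_i\mathcal B_i$. By homogeneity,
$$\rho\text{ has infinite variation on each nondegenerate segment whose line misses }0.\tag{5.2}$$

*Step 2.* Suppose that a set $V\supset T_\rho$ is star-shaped about $k$. Its gauge $\rho_V(z)=\inf\{s>0:z\in sV\}$ satisfies
$$\rho_V(z+tk)\le\rho_V(z)+t\qquad(t\ge0),\tag{5.3}$$
because $z\in sV$ implies $z+tk\in(s+t)V$. Thus $t\mapsto\rho_V(z+tk)-t$ is nonincreasing. For $V=T_\rho$ and $k\ne0$, this contradicts (5.2). Hence $T_\rho$ is star-shaped only about $0$, and Theorem 3.1 gives $K_F\cap K_G=\{0\}$.

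*Step 3.* We show that $K_F\ne\{0\}$ if $B$ contains a point $y\ne0$. Put $A_i=\{x\in A:|x|\le i\}$. Apply Lemma 2.1 on $A_i\times\{y\}$, with $M_1(z)=\{u\in A_i:F(z,u)\not\subset C\}$ and $M_2\equiv\emptyset$. This gives $x_i\in A_i$ with $F(x_i,y,A_i)\subset C$.

Since $0\in K_F$, concavity gives $F(z,A_i)\subset C$ for all $z\in[0,(x_i,y)]$. Choose points on these segments with one fixed small positive norm, and let $k$ be a cluster point of them. Lower semicontinuity gives $F(k,u)\subset C$ for every $u\in A$. Thus $0\ne k\in K_F$. Similarly, $K_G\ne\{0\}$ if $A$ is not a point.

*Step 4.* Suppose that neither $A$ nor $B$ is a point. The sets $S_F$ and $S_G$ are closed and star-shaped about $0$. Their gauges $\rho_F,\rho_G$ are therefore lower semicontinuous, and $\rho=\max\{\rho_F,\rho_G\}$. The set
$$J_F=\{\rho_F=\rho\}=\bigcap_{i\ge1}\{\rho_F>\rho-1/i\}$$
is a $G_\delta$ set, as is the analogous set $J_G$. Together they cover $R^n$, so one of them, say $J_F$, is dense in an open ball $U$.

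Take $0\ne k\in K_F$ from Step 3, and fix $t>0$. By Baire's theorem, the points $z$ with $z,z+tk\in J_F$ are dense in $U\cap(U-tk)$. At these points, (5.3) for $V=S_F$ gives
$$\rho(z+tk)\le\rho(z)+t.$$
By continuity, this holds whenever $z,z+tk\in U$. Hence $\rho$ has finite variation on every closed segment in $U$ parallel to $k$, contrary to (5.2).

Thus one strategy set, say $B$, is a point. By (H1), all values of $G$ lie in $P$. We may therefore replace $G$ by the zero mapping into $R$ without changing the solution set. Theorem 5.1(i) now gives $\dim Y+1\ge n+2$. ∎

**Remark 5.1.** (i) Fix $n\ge2$ and finite dimensional spaces $Y,Z$ with ordering cones. By Theorems 4.1 and 5.2, all compact star-shaped subsets of $R^n$ occur as solution sets of admissible problems with $X\times E=R^n$ if and only if
$$\max\{\dim Y,\dim Z\}\ge n+1.$$
Here the splitting of $R^n$ and the strategy sets may be chosen freely. We do not classify the solution sets for prescribed $A$ and $B$.

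(ii) Theorem 5.1 also applies to the weakly efficient set of a continuous $C$-convex map $\Phi:A\to Y$, because $F(x,u)=\Phi(u)-\Phi(x)$ satisfies (H2) and (H3).

**Example 5.1.** For $q=4$, the complex $\Gamma_4$ is the complete graph on five vertices. The set $T\subset R^4$ in Theorem 5.1(ii) then consists of ten planar sectors, and $c(T)=5$. With a passive second player, every ordering cone in $R^4$ realizes $T$, and no ordering cone in $R^3$ does.
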